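# Validating Against Hidden Shifts: A Sample of the Covariates Identifies the Right Level of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust prediction sets need a radius that says how far the test population may move. A common way to choose it, borrowed from sensitivity analysis, is to treat the recorded covariates as representative of the unrecorded ones. We show that this premise determines the shift itself. Suppose the shift acts through many variables, none of the unrecorded ones dominant, and that each variable is recorded independently with a known probability, however small. We construct weights from the recorded covariates alone that recover the test expectation of any fixed function of the labels and the unrecorded variables. The covariates may be arbitrarily dependent, and there is no model for the labels. This gives prediction sets with almost exact test coverage, and it identifies treatment effects under unmeasured confounding. The error decays polynomially in the strength of the strongest variable for covariates in independent blocks, and no procedure can do better than a logarithmic rate in general.

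*Keywords:* Conformal inference, Distribution shift, Covariate benchmarking, Unmeasured confounding, Identification

## 1 Introduction

A guarantee of robustness is only as credible as the amount of shift it assumes. Cauchois, Gupta, Ali and Duchi [6] construct prediction sets that are valid throughout a divergence ball around the validation population, and they single out the choice of radius as the main question their work leaves open. They compare it to calibrating a sensitivity parameter in causal inference, where observed covariates serve as a benchmark for unobserved ones, and they suggest that test data on a subset of the covariates could help.

The usual justification for such benchmarking, due to Altonji, Elder and Taber [3], is that the recorded variables are like a random sample from a large pool in which no variable dominates. We ask how much this premise implies. It turns out to identify the whole test distribution of the score, without restrictions on the dependence between covariates or on their relation to the label.

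Let a data point be $(X_0,X_1,\dots,X_N,Y)$, with law $Q_0$ at validation time and $Q$ at test time, and let $w=dQ/dQ_0$. The possibly empty vector $X_0$ is always recorded. The set $O\subset[N]$ of other recorded variables contains each index independently with a known probability $\pi$. The pair $(Q_0,Q)$ is fixed before $O$ is drawn. A *rule* may randomize, and it sees only

- the law of $(X_0,X_O,Y)$ under $Q_0$, and
- the law of $(X_0,X_O)$ under $Q$.

Section 2.2 replaces these laws by samples. Even when $w$ depends only on $X$, the law of $Y$ given the recorded variables changes between $Q_0$ and $Q$.

We seek weights $\hat w(X_0,X_O)$ for which
$$
E_{Q_0}[\hat w\,\phi]\approx E_Q[\phi]\tag{1}
$$
for functions $\phi$ of the entire data point. In general no function of the recorded variables is close to $w$, so (1) cannot hold for all $\phi$ at once. We obtain it for each fixed $\phi$, with high probability over $O$. This is the sense in which a randomized experiment balances variables that nobody measured. Throughout, $\|\cdot\|$ applied to a function is the $L^2(Q_0)$ norm.

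### 1.1 Background: robustness as a choice of quantile level

Let $S$ be a nonconformity score with validation law $P_0$. Split conformal inference [23] keeps the labels whose score is at most (an estimate of) the $1-\alpha$ quantile of $P_0$. By [6, Proposition 1], protecting against a divergence ball amounts to replacing $1-\alpha$ by a larger level that depends on the radius but not on $P_0$. Choosing the radius is thus choosing a quantile level. The ideal level is the one whose validation quantile equals the $1-\alpha$ quantile of $S$ under $Q$, and this is the level we estimate.

### 1.2 Related work

Weighted conformal methods and their doubly robust versions [22, 25] correct for shift in recorded covariates and assume that the conditional law of the label is unchanged. Ai and Ren [1] add a divergence ball for that conditional law, with a radius that the user supplies. Jin, Egami and Rothenhäusler [16] study a random-perturbation model in which observed shift predicts the magnitude of unobserved shift. Here the shift is fixed, and we also recover its direction.

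Covariate benchmarking is standard in causal inference [7, 14, 15]. The closest earlier work is that of Altonji et al. [3, 4], who introduced the sampling model we use, and Oster [21]. Their results concern linear index models and restrict the relation between recorded and unrecorded variables, through an orthogonality-type condition or a factor model. Diegert, Masten and Poirier [9] show that Oster's parameter need not approach its benchmark value when the sampled covariates are correlated. Loh and Vansteelandt [19] propose extrapolating the path of estimates as covariates are added. To our knowledge, no earlier result gives identification in this model with arbitrary dependence and an unrestricted outcome.

Our tools have several sources. We use inverse inclusion probabilities [13], least-squares density ratio fitting [18], a penalty related to dropout [24], and the Chebyshev acceleration of iterative regularization [10]. Polynomial extrapolation of a sampling rate goes back to Good and Toulmin [12] and underlies population recovery [20]. Our treatment of influential variables adapts Friedgut's junta theorem [11], by way of the logarithmic Sobolev inequality as in [17], and the energy argument of strong regularity lemmas [2].

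### 1.3 Three motivating examples

In each example $Y$ is centered Gaussian under $Q_0$ and has mean $t$ under $Q$. The shift is an exponential tilt whose coefficients vanish as $N\to\infty$. Take $\pi=1/2$, reweight by the exact likelihood ratio of $X_O$, and consider the resulting mean of $Y$.

1. Let the $X_j$ be independent standard normals, each shifted by $t/\sqrt N$, and let $Y=\sum_jX_j/\sqrt N$. The reweighted mean tends to $t/2$.
2. Let every $X_j$ equal $Y\sim N(0,1)$, with tilting coefficients $t/N$. The reweighted mean tends to $t$.
3. Take $n=N/2$ independent pairs of standard normals with correlation $1/2$. Shift the mean of each first coordinate by $t/\sqrt n$, and let $Y=\sum_b(X_{b1}-4X_{b2})/\sqrt n$. A fully recorded pair contributes $t/n$ to the reweighted mean. A pair with only its first coordinate recorded contributes $-t/n$, and other pairs contribute nothing. The reweighted mean tends to $0$.

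No multiple of the observed correction is right in all three cases. In the third, weighted conformal inference asymptotically makes no adjustment, while its coverage can be arbitrarily poor.

## 2 Predictive inference under hidden shift

### 2.1 Weights that balance unrecorded variables

We first say what it means for a function to act through many weak variables.

**Definition 1.** An *expansion of order $k$* is a family $f=(f_T)$, indexed by sets $T\subset[N]$ with $|T|\le k$, in which $f_T\in L^2(Q_0)$ is a function of $(X_0,X_T)$. Write
$$
\partial_Vf=\sum_{T\supset V}f_T,\qquad \|f\|_*^2=\sum_{V\subset[N]}\|\partial_Vf\|^2,
$$
so that $\partial_\emptyset f$ is the function that $f$ represents. Let $d_jf$ be the expansion that keeps only the terms with $j\in T$. Define
$$
\mathcal F(k,B,\tau)=\Big\{\partial_\emptyset f:\ \|f\|_*\le B,\ \max_j\|d_jf\|_*\le\tau\Big\}.
$$

For $f=\sum_ja_jX_j$ with $\|X_j\|=1$, we have $\|f\|_*^2=\|\sum_j a_jX_j\|^2+\sum_ja_j^2$ and $\|d_jf\|_*=\sqrt2|a_j|$. In general the terms may be nonlinear and may interact.

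**Theorem 1.** *For all $k,B\ge1$ and $\pi,\epsilon\in(0,1)$, there are $\tau>0$ and a rule with the following property. The rule uses only the two laws of $(X_0,X_O)$ and returns a function $\hat w(X_0,X_O)$. For every $N$, every $(Q_0,Q)$ with $\|w\|\le B$, and every $\phi$ with $\|\phi\|\le1$, with probability at least $1-\epsilon$,*
$$
\big|E_{Q_0}[\hat w\,\phi]-E_Q[\phi]\big|\le \operatorname{dist}(w,\mathcal F)\cdot\operatorname{dist}(\phi,\mathcal F)+\epsilon ,
$$
*where $\mathcal F=\mathcal F(k,B,\tau)$ and distances are in $L^2(Q_0)$.*

Section 3 gives the rule, and Appendix A gives the proof.

Since $0\in\mathcal F$, we always have $\operatorname{dist}(\phi,\mathcal F)\le1$. So if $w$ is close to $\mathcal F$, then (1) holds for each $\phi$. The bound is also doubly robust. If $w$ depends only on $X$, we may replace $\phi$ by $E_{Q_0}[\phi\mid X]$, and when this regression is close to $\mathcal F$, the form of the shift is unrestricted.

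### 2.2 Achieving coverage

Our main example is an additive tilt, which includes the exponential tilts in the experiments of [6].

**Assumption 1.** We have $\log w=g=g_0(X_0)+\sum_{j=1}^Ng_j(X_0,X_j)$, and there are numbers $\theta_j$ such that
$$
E_{Q_0}e^{|g_j|/\theta_j}\le e,\qquad \sum_j\theta_j^2\le R,\qquad E_{Q_0}e^{3|g|}\le R .
$$

Here $\theta_j$ is the strength of variable $j$, with $\theta_j=0$ allowed when $g_j=0$. The last inequality is an overlap condition. There is no other condition on the joint law of the covariates, and none on $Y$.

The function $\phi$ in Theorem 1 may not depend on $O$, whereas a predictor uses recorded variables. We therefore split the covariates, much as split conformal inference splits the observations. Hold out each $j\in O$ independently with a small probability $\nu$, and call the remaining set $O_1$. The score $S$ may be any function of $(X_0,X_{O_1},Y)$, chosen with knowledge of $O_1$ but not of the held-out set.

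**Theorem 2.** *Fix $R\ge1$ and $\pi,\epsilon\in(0,1)$. For every sufficiently small $\nu>0$, there are $\tau>0$ and a rule returning a right-continuous step function $\hat F$ with the following property. Whenever Assumption 1 holds, with probability at least $1-\epsilon$, either some unrecorded variable has $\theta_j>\tau$, or*
$$
\sup_q\big|\hat F(q)-Q(S\le q)\big|\le\epsilon .\tag{2}
$$

See Appendix B for the proof. The first alternative cannot be removed, since a shift in a single independent variable is invisible when that variable is unrecorded. The theorem says that under Assumption 1 an individually strong hidden variable is the only obstruction. Weak hidden variables may together carry most of the shift.

**Corollary 1.** *Let $\hat q=\inf\{q:\hat F(q)\ge1-\alpha+\epsilon\}$, and let $\hat C$ be the prediction set of labels with score at most $\hat q$. On the event (2), simultaneously for all $\alpha$,*
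$$
Q(Y\in\hat C)\ge1-\alpha .
$$
*If $P_0$ is continuous, then also $Q(Y\in\hat C)\le1-\alpha+2\epsilon$.*

This follows by applying (2) at $\hat q$ and at points below $\hat q$. The jumps of $\hat F$ are quantiles of $P_0$, so $\hat q$ is again an ordinary validation quantile, now at an estimated level.

For linear tilts the guarantee holds in finite samples, uniformly over populations.

**Corollary 2.** *Suppose that $X_0$ is empty, $|X_j|\le1$, $g_j=a_jX_j$ and $\theta_j=|a_j|$. There is $C=C(R,\pi,\epsilon,\nu)$ such that Theorem 2 holds for an estimate computed from $n\ge(2N)^C$ labeled validation points and $n$ unlabeled test points, each observed only on $O$. The score must be independent of these points. The computation takes a number of arithmetic operations polynomial in $n$.*

**Example 1 (Unmeasured confounding).** Let $Q_0$ and $Q$ be the laws of $(X,Y(0))$ among untreated and treated units. Suppose that treatment is unconfounded given the whole pool and that the propensity score has an additive logit. Then $\log w$ has the form in Assumption 1. Under the bounds in that assumption, Theorem 2 with $S=Y(0)$ recovers the counterfactual distribution for the treated. The effect on the treated for any bounded outcome is therefore identified as $\max_j\theta_j\to0$, although a fraction $1-\pi$ of the confounders is never measured.

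## 3 A procedure for estimating the hidden shift

### 3.1 Regression on a subset of the covariates

Expansions of order $k$ form a Hilbert space $\mathcal E$ under $\|\cdot\|_*$, because Möbius inversion recovers the terms $f_T$ from the sums $\partial_Vf$. Fix $\gamma\in(0,1]$, and embed $\mathcal E$ in $\mathcal H=L^2(Q_0)\oplus\mathcal E$ by
$$
\tilde f=(\partial_\emptyset f,\ \gamma f),\qquad\text{so that}\qquad \gamma\|f\|_*\le\|\tilde f\|\le\sqrt2\|f\|_* .
$$
For $C\subset[N]$, let $\Pi_C$ be the orthogonal projection onto the closed subspace $\{\tilde f: f_T=0\text{ unless }T\subset C\}$.

When $C\subset O$, a rule can compute $\Pi_C(w,0)$. It does so by minimizing
$$
E_{Q_0}(\partial_\emptyset f)^2-2E_Q[\partial_\emptyset f]+\gamma^2\|f\|_*^2
$$
over expansions in the variables $C$. Applying further projections $\Pi_{C'}$ with $C'\subset O$ requires only the validation law of $(X_0,X_O)$.

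Let $f^{\setminus U}=\prod_{j\in U}(I-d_j)f$ be the expansion with all terms involving $U$ removed.

**Lemma 1.** *Let $\Lambda=4k/\gamma^2$.*

*(a) We have $\|d_jf\|_*^2\le2\|f\|_*^2$ and $\sum_j\|d_jf\|_*^2\le2k\|f\|_*^2$.*

*(b) Both $\|f-f^{\setminus U}\|_*$ and $\|\tilde f-\widetilde{f^{\setminus U}}\|$ are at most $3^{|U|}\max_{j\in U}\|d_jf\|_*$. If $\Pi_Ch=\tilde f$, then so is $\|(\Pi_C-\Pi_{C\setminus U})h\|$.*

*(c) For all $C$ and $h\in\mathcal H$, we have $\sum_j\|(\Pi_C-\Pi_{C\setminus\{j\}})h\|^2\le\Lambda\|h\|^2$.*

### 3.2 Removing the bias

A *fold of rate $p$* is a random subset of $[N]$ that contains each index independently with probability $p$. Inside $O$ we can generate independent folds whose rates sum to at most $\pi$.

With $K$ folds, each has rate $p\approx\pi/K$. For independent covariates, regressing on one fold removes about a fraction $p$ of the bias, so $K$ successive regressions remove only a constant fraction. Chebyshev acceleration instead leaves a squared bias of order $1/(pK^2)\approx1/(\pi K)$, whatever the dependence, and this tends to zero. Nesting the construction $k$ times handles interactions.

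Define the Fejér polynomial $\Phi_K$, of degree $K-1$, by $\Phi_K(\sin^2t)=\big(\frac{\sin Kt}{K\sin t}\big)^2$. It satisfies
$$
\Phi_K(0)=1,\qquad 0\le\Phi_K(x)\le1,\qquad x\,\Phi_K(x)\le K^{-2}\quad\text{for }x\in[0,1].\tag{3}
$$
Given parameters $(K_r,p_r)_{r=1}^k$, write $1-\Phi_{K_r}(x)=\sum_{a\ge1}c_{r,a}x^a$. Define random operators by $\mathbf T_0(C)=\Pi_C$ and
$$
\mathbf T_r(C)=\sum_{a=1}^{K_r-1}c_{r,a}\,\mathbf T^{(a)}_{r-1}(C\cup I_a)\cdots\mathbf T^{(1)}_{r-1}(C\cup I_1).\tag{4}
$$
Here the $I_a$ are independent folds of rate $p_r$, and the superscripts denote independent copies. Put $\mathbf T=\mathbf T_k(\emptyset)$. Let $\mathbf T^U$ be the same operator with the variables in $U$ deleted from every fold.

**Lemma 2.** *For all $\eta,b\in(0,1]$, there are parameters depending only on $(k,\eta,b)$ with the following properties. The rates of all folds in $\mathbf T$ are at most $1/4$ and sum to at most $b$. For every nonrandom $J\subset[N]$, the mean $T^J=E\,\mathbf T^J$ satisfies $0\preceq T^J\preceq I$ and*
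$$
\langle\tilde f,(I-T^J)\tilde f\rangle\le\eta\|f\|_*^2\quad\text{for every expansion $f$ not involving $J$.}
$$

### 3.3 Removing influential variables

Lemma 2 controls only the mean. A variable with a negligible role in $w$ may be a strong proxy for many others, and then the output depends heavily on which folds contain it. We delete such variables.

Multiplying out (4) expresses $\mathbf T$ as a finite linear combination of *words* $\Pi_{C_t}\cdots\Pi_{C_1}$, where each $C_a$ is a union of folds. Let $\mathcal W$ consist of these words and their nonempty initial segments $\Pi_{C_a}\cdots\Pi_{C_1}$. Let $M$ be the number of folds, $\ell$ the greatest word length, and $\Gamma$ the sum of the absolute values of the coefficients. None of these depends on $N$ or on the populations. For $\omega\in\mathcal W$, set
$$
v_\omega(U)=\Pi_{C_t\setminus U}\cdots\Pi_{C_1\setminus U}(w,0),\qquad
\Delta(U,U')=\max_{\omega\in\mathcal W}\|v_\omega(U)-v_\omega(U')\|.
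$$
The *instability* of $U$ at scale $u$ is
$$
\operatorname{Inst}_u(U)=\max_{|V|\le u}\Delta(U,U\cup V).
$$

> **Algorithm 1: Balancing unrecorded variables**
>
> **Input:** the two laws of $(X_0,X_O)$; the penalty $\gamma$; the parameters of Lemma 2 with $b=\pi$; scales $u_1<\dots<u_m$.
>
> **Draw folds.** Let $\pi_0\le\pi$ be the probability that an index lies in at least one of $M$ independent folds with the prescribed rates. Keep each $j\in O$ with probability $\pi_0/\pi$. For each kept $j$, draw its fold memberships from their product law, conditioned on at least one membership.
>
> **Prune.** Draw $i$ uniformly from $[m]$. Choose $\hat U\subset O$ with $|\hat U|\le u_i$ to minimize $\operatorname{Inst}_{u_i}$.
>
> **Return:** the first coordinate $\hat w$ of $\mathbf T^{\hat U}(w,0)$.

The folds lie inside $O$. Averaged over $O$, they are exactly independent with the prescribed rates.

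The set $\hat U$ depends on the folds, so Lemma 2 does not apply to it. The next lemma supplies a nonrandom set with which to compare it.

**Lemma 3.** *For every $\eta>0$, there are scales $1\le u_1<\dots<u_m$, not depending on $N$ or the populations, with the following property. Whenever $\|w\|\le B$, there are nonrandom sets $J_i$ with $|J_i|\le u_i$ and*
$$
\frac1m\sum_{i=1}^mE\,\operatorname{Inst}_{u_i}(J_i)\le\eta .
$$

Stability in turn gives concentration.

**Lemma 4.** *If $\|w\|\le B$, $\|\phi\|\le1$ and $J$ is nonrandom, then for every $\omega\in\mathcal W$,*
$$
\operatorname{Var}\langle(\phi,0),v_\omega(J)\rangle\le8M\ell^4\Lambda B\cdot E\,\operatorname{Inst}_1(J).
$$

## 4 How weak must the variables be?

Our proof gives an extremely small value of $\tau$. Under limited dependence, explicit weights do much better.

**Proposition 1.** *Suppose that $X_0$ is empty and $w$ depends only on $X$. Suppose also that $[N]$ splits into known blocks of size at most $D$ that are independent under both $Q_0$ and $Q$. Let $w_U$ be the likelihood ratio of $X_U$, and assume $\sum_b\|w_b-1\|^2\le R$ and $\max_b\|w_b-1\|\le\tau$, where $b$ ranges over blocks. Define*
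$$
\hat w=\prod_b\ \sum_{U\subset O\cap b}\pi^{-|U|}(1-1/\pi)^{|O\cap b|-|U|}\,w_U .
$$
*With $\kappa=(2/\pi-1)^D$, every $\phi$ satisfies*
$$
E\big(E_{Q_0}[\hat w\phi]-E_Q[\phi]\big)^2\le2\kappa^2e^{2\kappa^2R}\,\tau^2\|\phi\|^2 .
$$

For blocks of comparable strength, the error is of order $N^{-1/2}$. Under general dependence, no polynomial rate is possible.

**Proposition 2.** *For each $\pi\in(0,1)$ there is $c>0$ with the following property. For every $\tau\le1/2$ and every rule estimating $Q(Y>0)$, some Gaussian model satisfies Assumption 1 with $R=2$ and $\max_j\theta_j\le\tau$, and gives the rule expected absolute error at least $c/\log(1/\tau)$. If the bound on $\sum_j\theta_j^2$ is dropped, the error can be made at least $c$ for every $\tau$.*

Appendix C proves both propositions.

## 5 Discussion and conclusions

When the recorded covariates are a random sample of many weak ones, the level of robustness is identified, and the only input that must be known exactly is the sampling fraction $\pi$. It is known by design when one annotates a random selection from a catalogue of attributes. Otherwise it serves as a sensitivity parameter. If it is known to lie in a finite list, taking the largest of the corresponding thresholds preserves the lower bound in Corollary 1.

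The general theorem is an identification result, and we do not propose Algorithm 1 for practical use. Its weights can be negative. The bounds on $1/\tau$ and on the exponent in Corollary 2 involve iterated towers of exponentials. Proposition 2 shows that $1/\tau$ must be at least exponential in $1/\epsilon$, which leaves a wide gap. Closing this gap, and extending the polynomial rate of Proposition 1 to broader forms of weak dependence, remain open.

## Appendix A. Proofs of results on balancing weights

We use a telescoping bound several times. Let $v_a=P_av_{a-1}$ and $v'_a=P'_av'_{a-1}$ for orthogonal projections $P_a,P'_a$, with $v_0=v'_0$. Then
$$
v_a-v'_a=(P_a-P'_a)v_{a-1}+P'_a(v_{a-1}-v'_{a-1}),
\qquad\text{so}\qquad
\|v_t-v'_t\|\le\sum_{a\le t}\|(P_a-P'_a)v_{a-1}\|.\tag{5}
$$

We also use two standard inequalities for independent Bernoulli variables. For a function $G$ of the folds, let $G^{ij}$ be its value after removing index $j$ from fold $i$. For real $G$,
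$$
\operatorname{Var}G\le\sum_{i,j}E(G-G^{ij})^2,\qquad
E\Big[G^2\log\frac{G^2}{EG^2}\Big]\le c_{\rm LS}\sum_{i,j}E(G-G^{ij})^2,\tag{6}
$$
where $c_{\rm LS}$ depends only on the fold rates. These are the Efron–Stein inequality and the tensorized two-point logarithmic Sobolev inequality [5, 8].

### A.1 Proof of Lemma 1

Since $\partial_Vd_jf=\partial_{V\cup\{j\}}f$, we have $\|d_jf\|_*^2=2\sum_{W\ni j}\|\partial_Wf\|^2$. As $\partial_Wf=0$ for $|W|>k$, part (a) follows.

The operators $d_j$ commute, and $I-d_j$ has norm less than $3$. For $U=\{j_1,\dots,j_u\}$,
$$
f-f^{\setminus U}=\sum_{a=1}^u\prod_{a'<a}(I-d_{j_{a'}})\,d_{j_a}f .
$$
This has $\|\cdot\|_*$ norm at most $\frac12 3^u\max_{j\in U}\|d_jf\|_*$, and the embedding costs a factor of at most $\sqrt2$. If $\Pi_Ch=\tilde f$, then $\|(\Pi_C-\Pi_{C\setminus U})h\|$ is the distance from $\tilde f$ to the range of $\Pi_{C\setminus U}$. That range contains $\widetilde{f^{\setminus U}}$, which proves (b).

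For $U=\{j\}$, the same distance is at most $\sqrt2\|d_jf\|_*$. Summing the squares gives at most $4k\|f\|_*^2\le\Lambda\|h\|^2$, which is (c). ∎

### A.2 Proof of Lemma 2

Deleting $J$ amounts to running the construction on the pool $[N]\setminus J$, so we take $J=\emptyset$. Let $T_r(C)=E\,\mathbf T_r(C)$. The factors in (4) are independent, so
$$
T_r(C)=I-\Phi_{K_r}(A),\qquad A=E\,T_{r-1}(C\cup I_1).
$$
By (3) and induction, $0\preceq T_r(C)\preceq I$.

Let $\mathcal E_r(C)$ consist of the expansions whose nonzero terms have $|T\setminus C|\le r$. We prove the following by induction on $r$. For all $\eta,b\in(0,1]$, there are parameters with total rate at most $b$ such that
$$
\langle\tilde f,(I-T_r(C))\tilde f\rangle\le\eta\|f\|_*^2\quad\text{for all $C$ and all }f\in\mathcal E_r(C).\tag{7}
$$
The case $r=k$, $C=\emptyset$ is the lemma. For $r=0$ no folds are used, and the left side is zero.

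For $r\ge1$, set
$$
K=\lceil48k/(b\eta)\rceil,\qquad p=b/(2K),\qquad\eta'=\eta p/(12k).
$$
Use $(K,p)$ at level $r$. At the lower levels, use the parameters for accuracy $\eta'$ and total rate $p$. The total rate is then at most $2Kp=b$.

Given $f\in\mathcal E_r(C)$ and a fold $I_1$ of rate $p$, define the random expansion
$$
f'=f+\frac1r\sum_{j\notin C}\Big(\frac{1\{j\in I_1\}}p-1\Big)d_jf .
$$
If $|T\setminus C|=r$ and $T\setminus C$ misses $I_1$, then the term $f_T$ receives coefficient zero. Hence $f'\in\mathcal E_{r-1}(C\cup I_1)$. Also $Ef'=f$, and by Lemma 1(a),
$$
E\|f'\|_*^2\le(1+2k/p)\|f\|_*^2\le D,\qquad D:=3k\|f\|_*^2/p .
$$

Write $T'=T_{r-1}(C\cup I_1)$, and decompose $\tilde f=y+e$ with
$$
y=E[T'\tilde f'],\qquad e=E[(I-T')\tilde f'].
$$
Since $(I-T')^2\preceq I-T'$, the induction hypothesis gives $\|e\|^2\le\eta'D$. For any $h$, the Cauchy–Schwarz inequality gives
$$
\langle y,h\rangle^2\le E\langle\tilde f',T'\tilde f'\rangle\cdot E\langle h,T'h\rangle\le2D\,\langle h,Ah\rangle .
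$$
Take $h=\Phi_K(A)y$. By (3), $\langle h,Ah\rangle\le K^{-2}\langle y,\Phi_K(A)y\rangle$, and therefore $\langle y,\Phi_K(A)y\rangle\le2D/K^2$. It follows that
$$
\langle\tilde f,\Phi_K(A)\tilde f\rangle\le\frac{4D}{K^2}+2\eta'D=\Big(\frac{24k}{bK}+\frac\eta2\Big)\|f\|_*^2\le\eta\|f\|_*^2 ,
$$
which is (7). ∎

### A.3 Proof of Lemma 3

All bounds in this proof are independent of $N$ and the populations.

**Step 1: an increasing sequence of deletions causes few large changes.** Fix the folds and a word, and let $v_a(U)$ be the vector of its initial segment of length $a$. Let $n_a(t)$ be the supremum, over finite increasing chains of sets $U$, of the number of steps at which $v_a$ moves by more than $t$. Then $n_0(t)=0$. We claim that
$$
n_a(t)\le\big(n_{a-1}(t/4)+1\big)\big(4B^2/t^2+1\big).\tag{8}
$$

Divide a chain into runs, starting a new run whenever $v_{a-1}$ is more than $t/4$ from its value at the start of the current run. The starting points form a chain, so there are at most $n_{a-1}(t/4)+1$ runs.

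Consider a run in which $v_{a-1}$ starts at $h$. If a step from $U$ to $U'$ within this run moves $v_a$ by more than $t$, then $\|(\Pi_{C_a\setminus U}-\Pi_{C_a\setminus U'})h\|>t/2$. These increments are orthogonal and $\|h\|\le B$, so there are at most $4B^2/t^2$ such steps. At most one further step leaves the run. This proves (8).

Summing over words, there is a finite $n(t)$ such that every increasing chain has at most $n(t)$ steps with $\Delta>t$.

**Step 2: influential variables lie in a nonrandom set.** If $v_\omega(U)=\tilde f$, put $\beta_{\omega,j}(U)=\|d_jf\|_*$. We claim that for each $\delta>0$ and each nonrandom $U$, there is a nonrandom set $H(U,\delta)$, of size bounded in terms of $\delta$ and uniformly in $U$, such that
$$
E\max_{\omega}\max_{j\notin H(U,\delta)}\beta_{\omega,j}(U)\le\delta .\tag{9}
$$

As $\mathcal W$ is finite, it suffices to treat one word. Drop $\omega$ and $U$ from the notation. Lemma 1(a) gives $\sum_j\beta_j^2\le\Lambda B^2$.

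Removing $j$ from one fold either leaves a set $C_a\setminus U$ unchanged or removes $j$ from it. By (5) and Lemma 1(c),
$$
\sum_{i,j}\|v-v^{ij}\|^2\le M\ell^2\Lambda B^2 .
$$
By the triangle inequality and Lemma 1(a), $\sum_{j'}(\beta_{j'}-\beta_{j'}^{ij})^2\le\Lambda\|v-v^{ij}\|^2$. Applying the second inequality in (6) to each $\beta_j$ and summing, we get
$$
\sum_jE\Big[\beta_j^2\log\frac{\beta_j^2}{E\beta_j^2}\Big]\le C_0:=c_{\rm LS}M\ell^2\Lambda^2B^2 .
$$

For $t\in(0,1)$, let $H=\{j:E\beta_j^2>t^2\}$, so that $|H|\le\Lambda B^2/t^2$. Every summand in the last display is nonnegative. Because $x\log(x/a)\ge-a$, the summand for $j\notin H$ is at least $\log(1/t)\,E[\beta_j^2 1\{\beta_j^2>t\}]-E\beta_j^2$. Hence
$$
E\max_{j\notin H}\beta_j^2\le t+\frac{C_0+\Lambda B^2}{\log(1/t)} .
$$
Taking $t$ small proves (9).

**Step 3: construction of the sets.** Let $J_1=\emptyset$ and $u_1=1$. Given $J_i$ and $u=u_i$, put $\delta_i=\eta/(2\ell3^u)$ and $L_0=J_i$. For $a=0,\dots,u$, define
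$$
L_{a+1}=L_a\cup\bigcup_{J_i\subset U\subset L_a}H\Big(U,\ \frac{\delta_i}{(u+1)2^{|L_a|}}\Big).
$$
Set $J_{i+1}=L_{u+1}$. Its size is bounded in terms of $u_i$, and we let $u_{i+1}>u_i$ be such a bound.

Let $Z_i$ be the maximum of $\beta_{\omega,j}(U)$ over all words, all $a\le u$, all $J_i\subset U\subset L_a$, and all $j\notin L_{a+1}$. By (9), $EZ_i\le\delta_i$.

Now let $|V|\le u$. One of the $u+1$ disjoint sets $L_{a+1}\setminus L_a$ misses $V$. For this $a$, put $U=J_i\cup(V\cap L_a)$. Every element of $V\setminus U$ lies outside $L_{a+1}$. By (5) and Lemma 1(b), $\Delta(U,J_i\cup V)\le\ell3^uZ_i$. Therefore
$$
\operatorname{Inst}_{u_i}(J_i)\le\max_{J_i\subset U\subset J_{i+1}}\Delta(J_i,U)+\ell3^{u_i}Z_i .
$$

The last term has mean at most $\eta/2$. Let $U_i$ attain the maximum in the first term. The sets $J_1\subset U_1\subset J_2\subset U_2\subset\cdots$ form a chain, and $\Delta\le2B$. By Step 1,
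$$
\frac1m\sum_{i\le m}\Delta(J_i,U_i)\le\frac\eta4+\frac{2B\,n(\eta/4)}m .
$$
This is at most $\eta/2$ when $m$ is large. ∎

### A.4 Proof of Lemma 4

Write $v=v_\omega(J)=P_t\cdots P_1(w,0)$, where $P_a=\Pi_{C_a\setminus J}$, and let $v_a$ be the intermediate vectors. Put $z_a=P_{a+1}\cdots P_t(\phi,0)$. Let $D_{a,j}=P_a-\Pi_{C_a\setminus(J\cup\{j\})}$, which is an orthogonal projection.

Remove $j$ from fold $i$. Each difference $P_a-P_a^{ij}$ is either $0$ or $D_{a,j}$. Iterating the identity in (5) gives
$$
|\langle(\phi,0),v-v^{ij}\rangle|\le\sum_a\|D_{a,j}z_a^{ij}\|\,\|D_{a,j}v_{a-1}\| .
$$

The inequality in (5), applied to the reversed word, gives $\|z_a-z_a^{ij}\|\le\sum_{a'>a}\|D_{a',j}z_{a'}\|$. Hence $\|D_{a,j}z_a^{ij}\|\le\sum_{a'}\|D_{a',j}z_{a'}\|$.

The identity in (5), applied to the deletion of $j$ from every fold, gives $\|D_{a,j}v_{a-1}\|\le2\Delta(J,J\cup\{j\})\le2\operatorname{Inst}_1(J)$.

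Combining these bounds with Lemma 1(c),
$$
\sum_{i,j}\langle(\phi,0),v-v^{ij}\rangle^2\le4M\ell^2\operatorname{Inst}_1(J)^2\sum_j\Big(\sum_a\|D_{a,j}z_a\|\Big)^2\le4M\ell^4\Lambda\operatorname{Inst}_1(J)^2 .
$$
The result follows from (6) and $\operatorname{Inst}_1(J)\le2B$. ∎

### A.5 Proof of Theorem 1

We choose the parameters in the following order.

1. Put $\epsilon'=\epsilon/(2B+4)$ and $\gamma=\epsilon'/(3B)$.
2. Apply Lemma 2 with total rate $\pi$ and accuracy $(\epsilon'/6B)^2$. This fixes $M$, $\ell$ and $\Gamma$.
3. Choose $\eta$ so that $2\Gamma\eta+\Gamma(8M\ell^4\Lambda B\eta)^{1/2}\le\epsilon^2/2$, and take the scales from Lemma 3.
4. Put $\tau=3^{-u_m}\epsilon'/3$.

Run Algorithm 1, and let $J=J_i$ for the scale $i$ that it draws. Abbreviate $(w,0)$ and $(\phi,0)$ by $w$ and $\phi$. Then
$$
E_{Q_0}[\hat w\phi]-E_Q[\phi]=\langle\phi,(\mathbf T^{\hat U}-\mathbf T^J)w\rangle+\langle\phi,(\mathbf T^J-T^J)w\rangle-\langle\phi,(I-T^J)w\rangle .\tag{10}
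$$

*The first term.* Deleting a variable outside $O$ has no effect. The set $J\cap O$ is a candidate in the pruning step, so $\operatorname{Inst}_{u_i}(\hat U)\le\operatorname{Inst}_{u_i}(J)$. Both $\hat U$ and $J$ have size at most $u_i$, and hence
$$
\Delta(\hat U,J)\le\Delta(\hat U,\hat U\cup J)+\Delta(J\cup\hat U,J)\le2\operatorname{Inst}_{u_i}(J).\tag{11}
$$
By Lemma 3, the first term has expected absolute value at most $2\Gamma\eta$.

*The second term.* By Lemmas 3 and 4 and Jensen's inequality, its expected absolute value is at most $\Gamma(8M\ell^4\Lambda B\eta)^{1/2}$. By Markov's inequality, the first two terms together exceed $\epsilon/2$ in absolute value with probability at most $\epsilon$.

*The third term.* Define the seminorm $|h|_J=\langle h,(I-T^J)h\rangle^{1/2}$, which is at most $\|h\|$. Let $f$ satisfy the constraints defining $\mathcal F$. Lemma 1(b) gives $\|\tilde f-\widetilde{f^{\setminus J}}\|\le\epsilon'/3$ and $\|f^{\setminus J}\|_*\le2B$. By Lemma 2,
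$$
|w|_J\le\|w-\partial_\emptyset f\|+\gamma B+\frac{\epsilon'}3+\frac{\epsilon'}{6B}\cdot2B=\|w-\partial_\emptyset f\|+\epsilon' .
$$
Thus $|w|_J\le\operatorname{dist}(w,\mathcal F)+\epsilon'$, and the same argument applies to $\phi$. By the Cauchy–Schwarz inequality, the third term has absolute value at most
$$
\operatorname{dist}(w,\mathcal F)\operatorname{dist}(\phi,\mathcal F)+\epsilon'(B+1+\epsilon')\le\operatorname{dist}(w,\mathcal F)\operatorname{dist}(\phi,\mathcal F)+\epsilon/2 .
$$
Together with (10), this proves the theorem. ∎

## Appendix B. Proofs of results on coverage

**Lemma 5.** *For each $k$ and $R\ge1$ there is $B\ge\sqrt R$ such that, under Assumption 1,*
$$
\operatorname{dist}\big(w,\ \mathcal F(k,B,\sqrt2B\max_j\theta_j)\big)\le2(2/3)^k\sqrt R .
$$

*Proof.* Let $e_k(x)=\sum_{i\le k}x^i/i!$. Since $|g|^i/i!\le(2/3)^ie^{3|g|/2}$, we have $\|w-e_k(g)\|\le2(2/3)^k\sqrt R$.

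Expand $e_k(g)$ into monomials in $g_0,\dots,g_N$. Let $f_T$ collect the monomials whose set of nonzero indices is $T$. Inclusion–exclusion gives
$$
\partial_Vf=\sum_{W\subset V}(-1)^{|W|}e_k\Big(g-\sum_{j\in W}g_j\Big)=\prod_{j\in V}g_j\int_{[0,1]^V}e_k^{(|V|)}\Big(g-\sum_{j\in V}t_jg_j\Big)\,dt .
$$
The polynomial $e_k$ and all its derivatives are bounded by $e(1+|x|)^k$. Hölder's inequality with $L^{4k}$ norms therefore gives $\|\partial_Vf\|\le C\prod_{j\in V}\theta_j$ for $|V|\le k$, where $C=C(k,R)$. Summing over $V$,
$$
\|f\|_*^2\le C^2e^R,\qquad\|d_jf\|_*^2\le2C^2e^R\theta_j^2 .
$$
Take $B=\max\{\sqrt R,Ce^{R/2}\}$. ∎

### B.1 Proof of Theorem 2

Let $h=\lceil\log(3/\epsilon)/\log(1/\pi)\rceil$, and take any $\nu\le\epsilon/(3h)$. Given $O_1$, the held-out set is a fold of $[N]\setminus O_1$ with rate $\pi'=\pi\nu/(1-\pi+\pi\nu)$.

Put $L=\lceil9R/\epsilon^2\rceil$. Choose $k$ with $2(2/3)^k\sqrt R\le\epsilon/3$, and take $B$ from Lemma 5, so that $\|w\|\le\sqrt R\le B$. Apply Theorem 1 with parameters $(k,B,\pi',\epsilon/(3L))$ to obtain $\tau_1$, and set $\tau=\tau_1/(\sqrt2B)$.

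The rule computes $\hat w$ with $(X_0,X_{O_1})$ in the role of the always-recorded variables. Let $q_i$ be the $i/L$ quantile of $P_0$, for $1\le i<L$. Define
$$
\hat F(q)=E_{Q_0}[\hat w\,1\{S\le q_i\}],
$$
where $q_i$ is the largest grid point not exceeding $q$. Put $\hat F(q)=0$ if there is no such point.

Let $H=\{j:\theta_j>\tau\}$. We must bound the probability that $H\subset O$ and (2) fails. If $|H|\ge h$, then $P(H\subset O)\le\epsilon/3$, and we are done. Otherwise, the probability that some element of $H$ is held out is at most $h\nu\le\epsilon/3$.

It remains to condition on a value of $O_1$ that contains $H$. After absorbing $\sum_{j\in O_1}g_j$ into $g_0$, Assumption 1 holds on the remaining pool, with every strength at most $\tau$. By Lemma 5, Theorem 1 and a union bound, with probability at least $1-\epsilon/3$, the error at every grid point is at most $2\epsilon/3$.

Each open interval between consecutive grid points, including the two unbounded intervals, has $P_0$-mass at most $1/L$. By the Cauchy–Schwarz inequality, its test mass is at most $\sqrt{R/L}\le\epsilon/3$. This gives (2). ∎

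### B.2 Proof of Corollary 2

We run the preceding argument at accuracy $\epsilon/4$, after making the projections well conditioned.

Represent an expansion by its coefficient vector $c$ in the monomials of degree at most $k$. A monomial belongs to the term $T$ when $T$ is its set of variables outside $O_1$. Add $\lambda\|c\|_2^2$ to $\|f\|_*^2$. Appendix A uses this Hilbert norm only through Lemma 1(a) and the inequality $\|\partial_\emptyset f\|\le\|f\|_*$, and both remain true.

The normalizing constant satisfies $|g_0|\le\|a\|_1\le\sqrt{RN}$. The polynomial in Lemma 5 therefore has $\|c\|_2\le e(1+2\sqrt{RN})^k$. With $\lambda=(2N)^{-C_1}$ and $C_1$ large, the norm bounds in that lemma increase by as small a constant as we wish.

For monomials $\mu,\mu'$ in terms $T,T'$, the Gram matrix of the embedded basis has entries
$$
\big(1+\gamma^22^{|T\cap T'|}\big)E_{Q_0}[\mu\mu']+\gamma^2\lambda\,1\{\mu=\mu'\}.
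$$
This matrix and its empirical version have eigenvalues between $(2N)^{-C_2}$ and $(2N)^{C_2}$.

For $C$ large, the Hoeffding and Vapnik–Chervonenkis inequalities give the following with probability at least $1-\epsilon/4$. Sample averages approximate all of $E_{Q_0}[\mu\mu']$, $E_Q[\mu]$ and $E_{Q_0}[\mu1\{S\le q\}]$ within $n^{-1/4}$, uniformly in $q$.

The coefficient vector of each $v_\omega(U)$ is obtained from a subvector of $(E_Q\mu)_\mu$ by at most $2\ell$ multiplications. Each is by a submatrix of the Gram matrix or by the inverse of a principal submatrix. Hence all these vectors, all values $\Delta(U,U')^2$, and all weighted distribution functions are estimated within $(2N)^{C_3}n^{-1/4}$. For $C$ large this is an arbitrarily small constant, and (11) holds up to an arbitrarily small additive error.

Finally, use empirical score quantiles for the grid. Given $O_1$, they are independent of the held-out set and the folds, and the open intervals between them have $P_0$-mass at most $1/L+2n^{-1/4}$. The proof of Theorem 2 then applies, with total error and failure probability at most $\epsilon$. The pruning step examines at most $(N+1)^{2u_m}$ pairs of sets, which is at most $n$ for $C$ large. ∎

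## Appendix C. Proofs of results on rates

### C.1 Proof of Proposition 1

Write the factor for block $b$ as $1+y_b$. The coefficient of $w_U$ in it is
$$
\prod_{j\in U}\frac{1\{j\in O\}}{\pi}\prod_{j\in b\setminus U}\Big(1-\frac{1\{j\in O\}}{\pi}\Big).
$$
Its mean is $1\{U=b\}$, so $E\hat w=w$. The coefficients sum to one, and their absolute values sum to at most $\kappa$. By Jensen's inequality, $\|w_U-1\|\le\|w_b-1\|$. Hence $E_{Q_0}y_b=0$ and $\|y_b\|\le\kappa\|w_b-1\|$.

Let $y'_b$ come from an independent copy of $O$, and put $h_b=(y_b-y'_b)\prod_{b'\ne b}(1+y_{b'})$. Independence of the blocks gives
$$
|\langle h_b,h_{b'}\rangle|\le4\kappa^2\tau^2e^{\kappa^2R}\big(1\{b=b'\}+\|y_b\|\|y_{b'}\|\big).
$$
The Gram matrix of the $h_b$ therefore has operator norm at most $4\kappa^2\tau^2e^{2\kappa^2R}$. The Efron–Stein inequality bounds the variance of $\langle\hat w,\phi\rangle$ by $\frac12E\sum_b\langle h_b,\phi\rangle^2$, which gives the result. ∎

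### C.2 Proof of Proposition 2

Take $n$ independent blocks, and let $m=\lceil\log(2n)/\log(1/\pi)\rceil$. Under $Q_0$, block $b$ has independent standard normals $Z_{b,1},\dots,Z_{b,4m}$. For signs $\sigma_{b,j}$ and $\varsigma$, define
$$
X_{b,j}=\sigma_{b,j}(Z_{b,j}-Z_{b,j+1})\quad(1\le j<4m),\qquad Y=\frac{\varsigma}{\sqrt{nm}}\sum_b\sum_{j\le m}Z_{b,j}.
$$
Let $a=s/\sqrt{nm}$. Under $Q$, shift $Z_{b,j}$ by $a$ for $j\le2m$ and by $-a$ for $j>2m$. Then $Y\sim N(\varsigma s,1)$ under $Q$. Summation by parts gives
$$
\log w=-2s^2+\sum_{b,j}a\min\{j,4m-j\}\,\sigma_{b,j}X_{b,j}.
$$

Under $Q_0$ this variable is $N(-2s^2,4s^2)$. Thus $E_{Q_0}e^{3|\log w|}\le2$ for all $s\le s_0$, where $s_0\le1/8$ is a numerical constant. Since $X_{b,j}\sim N(0,2)$, we may take $\theta_{b,j}=2a\min\{j,4m-j\}$. Then
$$
\sum_{b,j}\theta_{b,j}^2\le64m^2s^2,\qquad\max_{b,j}\theta_{b,j}\le4s\sqrt{m/n}.
$$

The laws available to a rule are Gaussian. They depend on the signs only through

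- the covariances $-\sigma_{b,j}\sigma_{b,j+1}$ of recorded neighbors,
- the covariance $\varsigma\sigma_{b,m}/\sqrt{nm}$ of $Y$ with $X_{b,m}$, if that variable is recorded, and
- the test mean $2a\sigma_{b,2m}$ of $X_{b,2m}$, if that variable is recorded.

With probability at least $1-n\pi^{m+1}\ge1/2$, every block has an unrecorded index in $\{m,\dots,2m\}$. Let $j_b$ be the first one in block $b$. Flip $\varsigma$ together with every $\sigma_{b,j}$ for $j<j_b$. This leaves all the listed quantities unchanged, while moving $Q(Y>0)$ by at least $2s/3$.

For each such $O$, this flip is an involution on the sign vectors. Under uniformly random signs, every rule therefore has expected error at least $s/6$. Some fixed choice of signs is at least as bad.

For the first claim, take $n=\lceil\tau^{-2}\rceil$ and $s=s_0/m$. For the second, take $s=s_0$ and $n$ so large that $4s_0\sqrt{m/n}\le\tau$. ∎
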